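# Many-User Multiaccess Communication without Transmitter CSI: Regimes in Which One Stream Achieves the Average Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian multiple access channel is considered in which $K$ users of total power $P$ undergo i.i.d. slow fading known only to the receiver. Outer bounds on the average sum-rate are established for every $K$, for arbitrary codes, and for any dependence of the decoded messages on the combined state of all the channels. In several regimes they give the exact average capacity as $K\to\infty$, and one Gaussian stream per user attains it.

For two-state fading, the many-user average capacity is found to within 2 bits for all parameters. It is found exactly under an explicit condition, which holds at every power when the weak gain is at least the strong gain times its probability. For users placed uniformly in a $d$-dimensional cell with path-loss exponent $\eta$ and no small-scale amplitude fading, it is found exactly at every power if $\eta\le d$, and above a power threshold if $\eta>d$. For $\eta>d$ and any unit-power small-scale fading, no code exceeds $\eta/d-1+P$ nats per complex channel use, where $P$ is measured at the cell edge. The constant $\eta/d-1$ is sharp.

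## 1 Introduction

A transmitter that does not know its slowly fading channel can superimpose several streams and let the receiver decode as many as the channel supports [2], [3]. On a single-antenna link this broadcast approach maximizes the average rate, because the possible receivers form a degraded broadcast channel [4].

The states of a multiple access channel (MAC) have no such order. Shamai [5] and Minero and Tse [6] adapt the streams of each user to that user's own channel. Kazemi and Tajer [1] observe that what can be decoded from one user also depends on the other channels. They assign one stream to each combined state and obtain a larger achievable region; see also the survey [7]. With $K$ users and $\ell$ states per channel, their principle calls for $\ell^K$ streams per user.

The outer bounds in [1] and [6] concern prescribed decoding tables. They leave open the largest average rate over all tables and all codes. The obstacle is the interference left by undecoded streams, which need not look Gaussian: users may share time slots, subspaces or lattices.

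Three lines of work are closest to this question.

- Minero, Franceschetti and Tse [8] determine the symmetric throughput to within one bit for any number of on–off users. There, users in the weak state cause no interference.
- Bettesh and Shamai [9] derive average rates for single-stream Gaussian codes with joint decoding. Kowshik and Polyanskiy [10] compare this scheme, under a per-user error criterion, with subset and single-user outer bounds, and note that the capacity is unknown.
- Zhang and Haenggi [11] study equal-rate successive cancellation in a Poisson field. They bound its throughput by $\eta/d-1$ as the per-user rate vanishes, and conjecture that this bound is tight and valid at all rates.

In this paper we prove converses that hold for all codes and all decoding tables. We use them to determine the many-user average capacity in explicit parameter ranges for two-state fading (Theorem 3), geometrically distributed states (Corollary 1), and users in a cell (Theorem 6). In these ranges, adapting streams to the combined state gains nothing in the limit, and neither does any other coding technique. The results include ranges in which the lack of transmitter channel state information (CSI) strictly reduces the rate, where we know of no earlier matching converse. We also show that the constant of [11] limits every code (Theorem 7).

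The converses rest on one observation. A transmitter cannot tell whether it is strong, so the strong users in one realization look statistically like an amplified random subset of the users in another. The rate of such a subset is known on average. Its undecoded interference is controlled by the monotonicity of entropy in the central limit theorem [12], [13]. The unknown interference terms then cancel and never have to be evaluated.

Section 2 gives the model. Section 3 treats two-state channels, Section 4 treats multi-state and continuous channels, and Section 5 concludes. Proofs are in the appendices.

## 2 Channel Model

Over a block of $n$ channel uses, the receiver observes

$$Y=\sum_{i=1}^K H_iX_i+N\in\mathbb C^n,\qquad N\sim\mathcal{CN}(0,I_n).$$

The coefficients $H_i$ are i.i.d. with law $\mu$, constant over the block, and known only to the receiver. Logarithms are natural. For real coefficients, one complex use equals two uses of the real channel of [1].

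User $i$ holds a finite string $M_i$ of independent fair bits, independent across users. It sends $X_i=X_i(M_i)$ with $\mathbb E\|X_i\|^2\le nP/K$. The encoders are arbitrary and may differ among users.

For each combined state $h\in\mathbb C^K$, an $(n,\epsilon)$ code specifies, measurably in $h$, a possibly empty set of bit positions. The receiver must recover the bits $B(h)$ in these positions with joint error probability at most $\epsilon$. No nesting or other relation is imposed among the sets of different states.

Let $R_i(h)$ be $(\log 2)/n$ times the number of bits of user $i$ in $B(h)$, and let

$$\bar R=\mathbb E\sum_i R_i(H).$$

The **average capacity** $C_K(P)$ is the supremum of the $R$ for which, given any $\epsilon>0$, there are $(n,\epsilon)$ codes with $\bar R\ge R-\epsilon$ for all large $n$. We write $C_\infty(P)=R$ to mean

$$\lim_{K\to\infty}C_K(P)=\sup_K C_K(P)=R.$$

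For $y\ge0$ and $v>0$, define

$$\Lambda(y,v)=\min\Big\{\log(1+y)+\log^+v,\ \ \min_{A\ge 4v}\Big[\log A+\frac{1+y}{A}-1\Big]\Big\}.$$

This function is concave and nondecreasing in $y$, and

$$\Lambda(y,v)=\log(1+y)\qquad\text{if}\quad v\le\max\{1,(1+y)/4\}.\tag{1}$$

## 3 Two-state Channels

As in [1], let $H_i=\sqrt{\alpha_1}$ (weak) with probability $p\in(0,1)$ and $H_i=\sqrt{\alpha_2}$ (strong) with probability $\bar p=1-p$, where $0<\alpha_1<\alpha_2$. Set

$$\bar\alpha=p\alpha_1+\bar p\alpha_2,\qquad L=\log(1+p\alpha_1P),\qquad v=\frac{\bar p\alpha_2}{\alpha_1}.$$

### 3.1 Background

The sum capacity in each state gives $C_K(P)\le\log(1+\bar\alpha P)$. Removing the strong users shows that the weak users deliver at most $L$ on average. If every user delivered the same rate in both states, the total would therefore be at most $L/p$.

The purpose of the broadcast approach is to escape this restriction by letting strong users deliver more. A converse must limit that extra rate.

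### 3.2 Achievable Rate

Let each user send a base stream with power $(P-Q)/K$. Let it also send a second stream with power $Q/K$, which is decoded only when that user is strong. This is the layering of [6], applied to many users.

**Theorem 1 (Achievable Rate).** For $0\le Q\le P$ and $\nu=1+p\alpha_1Q$,

$$\liminf_{K\to\infty}C_K(P)\ge\min\Big\{\log\frac{1+\bar\alpha P}{\nu},\ \ \log(1+p\alpha_1P+\bar p\alpha_2Q)+\frac{\bar p}{p}L-\frac{\log\nu}{p}\Big\}.\tag{2}$$

*Proof.* See Appendix D.

### 3.3 Outer Bound

**Theorem 2 (Outer Bound).** For every $K$ and $P$,

$$C_K(P)\le C^+(P):=\min\Big\{\log(1+\bar\alpha P),\ \ \Lambda(p\alpha_1P,v)+\frac{\bar p}{p}L\Big\}.$$

*Proof.* See Appendix B.

### 3.4 Average Capacity

**Theorem 3 (Two-state Capacity).**

(a) For all parameters, $\liminf_K C_K(P)\ge C^+(P)-\log4$.

(b) If $v\le\max\{1,(1+p\alpha_1P)/4\}$, then

$$C_\infty(P)=\min\Big\{\log(1+\bar\alpha P),\ \frac1p\log(1+p\alpha_1P)\Big\},\tag{3}$$

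and one Gaussian stream per user attains this limit.

(c) Formula (3) holds for every $P>0$ if and only if $\bar p\alpha_2\le\alpha_1$.

*Proof.* See Appendix E.

The condition in (c) says that a second stream is useless to first order as $P\to0$, where interference plays no role. With many users, the same condition makes one stream optimal among all codes at every power.

### 3.5 Numerical Evaluations

The table evaluates (3), in nats. The first row uses channel gains considered in [1], and the second uses the power-dependent part of the condition in (b).

| $(\alpha_1,\alpha_2)$ | $p$ | Range covered by (b) | $P$ | $C_\infty(P)$ | $\log(1+\bar\alpha P)$ |
|---|---|---|---|---|---|
| $(0.25,1)$ | $0.8$ | all $P$ | $10$ | $1.373$ | $1.609$ |
| $(1,100)$ | $0.9$ | $P\ge130/3$ | $100$ | $5.012$ | $6.995$ |

## 4 Multi-state and Continuous Channels

### 4.1 Achievable Rate

Let $g$ be the nonincreasing function on $(0,1)$ for which $g(U)$ has the law of $|H_1|^2$ when $U$ is uniform. Define

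$$m(\delta)=\int_\delta^1g(u)\,du,\qquad \Gamma(P)=\inf_{0<\delta<1}\frac{\log(1+Pm(\delta))}{1-\delta}.\tag{4}$$

Thus $Pm(\delta)$ is the received power of the weakest fraction $1-\delta$ of the users. The next result is the many-user rate of the scheme of [9] when all users are decoded.

**Theorem 4 (Achievable Rate).** If $|H_1|$ is bounded away from zero, one Gaussian stream per user gives $\liminf_K C_K(P)\ge\Gamma(P)$.

*Proof.* See Appendix D.

### 4.2 Outer Bound

For $x>0$, let $\mu_x$ be the law of $\sqrt x\,H_1$. Define

$$m(\delta,x)=\int|h|^2\,d(\mu-\delta\mu_x)^+(h),$$

where $(\cdot)^+$ is the positive part of a signed measure.

**Theorem 5 (Outer Bound).** For every fading law, every $K$ and $P$, and all $\delta\in(0,1)$ and $x>0$ with $m(\delta,x)<\infty$,

$$C_K(P)\le\frac{\Lambda\big(Pm(\delta,x),\,\delta x\big)}{1-\delta}.\tag{5}$$

*Proof.* See Appendix C.

Suppose that the strongest fraction $\delta$ of the law $\mu$ is a scaled copy of $\mu$. Then $m(\delta,x)=m(\delta)$ for the corresponding scale $x$. Under the condition in (1), the bound (5) then equals the ratio in (4). The next two subsections treat laws of this kind.

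### 4.3 Geometrically Distributed States

**Corollary 1.** Let $H_1=\gamma^{j/2}$ with probability $(1-\kappa)\kappa^j$ for $j=0,1,\dots$, where $\gamma>1$ and $0<\kappa<1$. If $\kappa\gamma\le\max\{1,(1-\kappa)P/4\}$, then

$$C_\infty(P)=\inf_{j\ge1}\frac{\log\big(1+(1-\kappa)P\sum_{i=0}^{j-1}(\kappa\gamma)^i\big)}{1-\kappa^j}.$$

*Proof.* See Appendix F.

### 4.4 Users in a Cell

Place the users independently and uniformly in the unit ball of $\mathbb R^d$, with the receiver at the center and path-loss exponent $\eta>0$. The users do not know their positions. Then

$$H_i=U_i^{-\eta/(2d)}G_i,$$

where $U_i$ is uniform on $(0,1)$. The small-scale fading $G_i$ is i.i.d., independent of the positions, and satisfies $\mathbb E|G_i|^2=1$. Put $c=\eta/d-1$.

**Theorem 6 (Capacity of a Cell).** Suppose that $|G_i|=1$. Then

$$C_\infty(P)=\Gamma(P)=\inf_{0<\delta<1}\frac1{1-\delta}\log\Big(1+P\int_\delta^1u^{-\eta/d}\,du\Big)$$

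in each of the following cases:

(a) $\eta\le d$ and $P>0$;

(b) $\eta>d$ and $\Gamma(P)\le P/4$, which holds for all sufficiently large $P$;

(c) $\eta=2d$ and $P\ge5.9$.

*Proof.* See Appendix F.

Case (a) includes free-space propagation in a disk. Case (c) includes fourth-power path loss in a disk, where for example $C_\infty(10)\approx4.56$ nats.

**Theorem 7 (Rate Ceiling).** Let $\eta>d$, with any small-scale fading as above. For every $K$ and $P$,

$$C_K(P)\le \frac\eta d-1+P.\tag{6}$$

Moreover, $\liminf_K C_K(P_K)\ge\eta/d-1$ whenever $K^cP_K\to\infty$. If in addition $P_K\to0$, then

$$\lim_{K\to\infty}C_K(P_K)=\frac\eta d-1.$$

*Proof.* See Appendix G.

The lower bound uses the low-rate cancellation scheme of [11]. The contribution here is the converse (6).

**Remark 1.** Let the cell grow at a fixed user density and a fixed power per user. Then $P_K$ is proportional to $K^{-c}$ and tends to zero. By (6), the limiting average rate is at most $\eta/d-1$, however large the density and the power are. For a plane with $\eta=4$, this is one nat per complex channel use.

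**Remark 2.** The ceiling is not caused by the singularity of the path loss. If the users avoid an inner ball of relative volume $u_0$, the proof gives (6) with $P/(1-u_0)$ in place of $P$.

**Remark 3.** Some restriction on $P$ is necessary in Theorem 6 when $\eta>d$. We have $\Gamma(P)\le P$, so Theorem 7 gives a rate larger than $\Gamma(P)$ whenever $P<c$.

## 5 Conclusions

We have bounded the average sum-rate of the slowly fading MAC over all codes and all ways of adapting the decoded streams to the combined state. In the many-user limit, the bounds are exact in the ranges stated for two-state, geometric and power-law fading. They are within 2 bits for every two-state channel.

The exact value is not determined here for a fixed number of users, for pure Rayleigh fading, or in general outside the stated ranges. We do not claim that the power thresholds are the smallest possible.

## Appendix A. Three Lemmas

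For a finitely supported random vector $S\in\mathbb C^n$ independent of $N$, define

$$\mathcal I(S)=\tfrac1nI(S;S+N)=\tfrac1n\big[\mathsf h(S+N)-\mathsf h(N)\big],$$

where $\mathsf h$ is differential entropy. Write $\mathcal I(S\mid B)$ for the conditional version. Let $J(Z)=\mathbb E\|\nabla\log p_Z(Z)\|^2$ denote Fisher information in $\mathbb R^{2n}$. We use three standard facts.

**(F1)** $\mathcal I(S)\le\log(1+\mathbb E\|S\|^2/n)$.

**(F2)** For independent $V_1,\dots,V_K$, write $V_T=\sum_{i\in T}V_i$. The function $T\mapsto\mathcal I(V_T)$ is nondecreasing and submodular, hence subadditive. Indeed, its increment on adding $i\notin T$ is $\frac1nI(V_i;V_i+V_T+N)$, which is nonincreasing in $T$ by data processing.

**(F3)** By the I-MMSE relation [15], the map $t\mapsto\mathcal I(\sqrt tS)$ is continuous, nondecreasing and concave, and

$$t\frac{d}{dt}\mathcal I(\sqrt tS)=1-\frac{J(\sqrt tS+N)}{4n}.$$

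In particular, $\mathcal I(\sqrt tS)\le\min\{t\,\mathcal I(S),\ \mathcal I(S)+\log t\}$ for $t\ge1$.

The first lemma is a form of the inequalities of Artstein, Ball, Barthe and Naor [12] and of Madiman and Barron [13]. We include the variance-drop argument of [13] to cover the vector form needed here.

**Lemma 1.** Let $V_1,\dots,V_K$ be independent and finitely supported. Let $T$ be a random index set with $\mathbb P(i\in T)\le\delta$ for every $i$, where $0<\delta\le1$. Then

$$\mathbb E_T\,\mathcal I(V_T/\sqrt\delta)\le\mathcal I(V_1+\dots+V_K),$$

where $\mathcal I$ on the left is evaluated for each fixed $T$.

*Proof.* By continuity we may take $\delta=a/b$ rational. Split $N$ into $b$ i.i.d. Gaussian summands. Then $Z=\sqrt t\sum_iV_i+N$ is a sum of $K+b$ independent terms.

Let $\Theta$ consist of $T$ and an independent, uniformly chosen set of $a$ noise indices. Let $Z_\Theta$ be the corresponding partial sum. Every index lies in $\Theta$ with probability at most $\delta$.

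For each fixed $\Theta$, the score $\xi_\Theta=\nabla\log p_{Z_\Theta}(Z_\Theta)$ has mean zero, and $\mathbb E[\xi_\Theta\mid Z]$ is the score of $Z$. Write the orthogonal Hoeffding decomposition

$$\xi_\Theta=\sum_{\emptyset\ne E\subseteq\Theta}\xi_\Theta^E,$$

and let $w_\Theta$ be the probability of $\Theta$. Jensen's inequality and Cauchy–Schwarz give

$$J(Z)\le\mathbb E\Big\|\sum_\Theta w_\Theta\xi_\Theta\Big\|^2=\sum_{E\neq\emptyset}\mathbb E\Big\|\sum_{\Theta\supseteq E}w_\Theta\xi_\Theta^E\Big\|^2\le\delta\sum_\Theta w_\Theta J(Z_\Theta).$$

Now $\delta J(Z_\Theta)=J(Z_\Theta/\sqrt\delta)$, and $Z_\Theta/\sqrt\delta$ has the law of $\sqrt{t/\delta}\,V_T+N$. Apply (F3) and integrate over $0<t\le1$. ∎

The second lemma bounds the effect of adding users of limited power. When their power is large enough, the original users can be attenuated at no cost in the bound.

**Lemma 2.** Let $S$ and $S'$ be independent and finitely supported, with $\mathbb ES'=0$ and $\mathbb E\|S'\|^2\le ny$. For every $v>0$,

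$$\mathcal I(S+S')\le\mathcal I(S/\sqrt v)+\Lambda(y,v).$$

*Proof.* Facts (F1)–(F3) give the bound with $\log(1+y)+\log^+v$.

For the other branch, fix $A\ge4v$. Let $\tilde S$ be an independent copy of $S$, and define the density

$$q(z)=(\pi A)^{-n}\,\mathbb E\,e^{-\|z-\tilde S\|^2/A}.$$

For fixed $s$, the function $z\mapsto\log q(s+z)+\|z\|^2/A$ is the logarithm of a sum of exponentials of real affine functions, so it is convex. The vector $S'+N$ has mean zero and is independent of $S$. Jensen's inequality therefore gives

$$\begin{aligned}\mathsf h(S+S'+N)&\le-\mathbb E\log q(S+S'+N)\\&\le-\mathbb E\log q(S)+\frac{n(1+y)}A\\&\le n\log(\pi A)+\frac{n(1+y)}A-\mathbb E\log b(S),\end{aligned}\tag{7}$$

where $b(s)=\mathbb E\,e^{-\|s-\tilde S\|^2/(4v)}$.

It remains to prove $-\mathbb E\log b(S)\le n\mathcal I(S/\sqrt v)$, which is a bound of Haussler and Opper [14]. Let $Z=S+\sqrt vN$, and let $p_s$ be the density of $Z$ given $S=s$. Put $p_Z=\mathbb E\,p_{\tilde S}$ and $\psi=\mathbb E\sqrt{p_{\tilde S}}$. A Gaussian integral gives $b(s)=\int\sqrt{p_s}\,\psi$. We have

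$$\frac{p_Z(Z)}{p_S(Z)\,b(S)}=\frac{p_Z(Z)}{\sqrt{p_S(Z)}\,\psi(Z)}\cdot\frac{\psi(Z)}{\sqrt{p_S(Z)}\,b(S)}.$$

Each factor on the right has expectation one, so the expectation of its logarithm is at most zero. Hence $-\mathbb E\log b(S)\le I(S;Z)$. Subtracting $\mathsf h(N)=n\log(\pi e)$ from (7) finishes the proof. ∎

Now fix an $(n,\epsilon)$ code. We may assume $\mathbb EX_i=0$, since the receiver can restore the means. For $a\in\mathbb C^K$, put

$$S(a)=\sum_ia_iX_i,\qquad F(a)=\mathcal I(S(a)).$$

Let $a_T$ be $a$ with the entries outside $T$ set to zero, and let $R_T(h)=\sum_{i\in T}R_i(h)$.

Two features of the model are essential. First, the encoders do not depend on the state, so the same function $F$ serves every state. Second, $B(h)$ consists of separate bits of each user, so the inputs remain independent given $B(h)$. Thus (F2), (F3) and Lemma 1 apply conditionally.

**Lemma 3.** For every state $h$, index set $T$ and vector $a$,

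$$F(h_T)\ge(1-\epsilon)R_T(h)-\frac{\log2}n+\mathcal I\big(S(h_T)\mid B(h)\big),\tag{8}$$

$$F(a_T)\le R_T(h)+\mathcal I\big(S(a_T)\mid B(h)\big).\tag{9}$$

*Proof.* Let $B_T$ be the part of $B(h)$ held by the users in $T$. The other users' bits are independent of $(B_T,S(a_T),N)$. The chain rule therefore gives

$$F(a_T)=\tfrac1nI\big(B_T;S(a_T)+N\big)+\mathcal I\big(S(a_T)\mid B(h)\big).$$

The entropy of $B_T$ is $nR_T(h)$, which proves (9).

For $a=h$, the actual output $S(h)+N$ is obtained from $S(h_T)+N$ by adding an independent vector. By data processing and Fano's inequality, the mutual information above is at least $(1-\epsilon)nR_T(h)-\log2$. This proves (8). ∎

Below, $e_n=\epsilon\bar R+(\log2)/n$. Quantities such as $F(H)$ are evaluated at each fixed state and then averaged.

## Appendix B. Proof of Theorem 2

Let $W=W(H)$ be the set of weak users. Define their average rate and their average undecoded interference by

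$$r=\mathbb E\,R_W(H),\qquad\varrho=\mathbb E\,\mathcal I\big(S(H_W)\mid B(H)\big).$$

Applying (8) to all users, and then (F2), gives

$$\bar R+\varrho\le\mathbb EF(H)+e_n.\tag{10}$$

By (F1) and Jensen's inequality, $\mathbb EF(H)\le\log(1+\bar\alpha P)$. This yields the first term of $C^+(P)$. Applying (8) to $W$, with (F1) and Jensen's inequality again, gives

$$r+\varrho\le L+e_n.\tag{11}$$

Let $T_\theta$ contain each user independently with probability $\theta$. Put

$$f(\theta)=\mathbb E\,F\big(\sqrt{\alpha_1/\bar p}\;\mathbf 1_{T_\theta}\big).$$

Apply Lemma 2 in each state, with $S$ the sum of the strong signals and $S'$ the sum of the weak signals. The strong set has the law of $T_{\bar p}$, and $\alpha_2/v=\alpha_1/\bar p$. By concavity of $\Lambda$,

$$\mathbb EF(H)\le f(\bar p)+\Lambda(p\alpha_1P,v).\tag{12}$$

The key step is to bound $f(\bar p)$ using weak users instead:

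$$f(\bar p)\le\frac{\bar p\,r+\varrho}{p}.\tag{13}$$

**Case $\bar p\le p$.** Given $H=h$, keep each weak user independently with probability $\delta=\bar p/p$, and call the resulting set $T$. Unconditionally, $T$ has the law of $T_{\bar p}$, so $f(\bar p)=\mathbb EF(H_T/\sqrt{\bar p})$.

Use (9), and then (F3) with $t=1/p$, to obtain

$$F(h_T/\sqrt{\bar p})\le R_T(h)+\frac1p\,\mathcal I\big(S(h_T)/\sqrt\delta\mid B(h)\big).$$

Average over $T$, applying Lemma 1 conditionally to the weak users, and then average over $h$. The result is $f(\bar p)\le\delta r+\varrho/p$, which is (13).

**Case $\bar p>p$.** The derivative $f'(\theta)$ is the sum over users of their expected increments. By submodularity it is nonincreasing in $\theta$. Since $f(0)=0$, we get $f(\bar p)\le(\bar p/p)f(p)$. By (9) and (F3),

$$f(p)=\mathbb EF(H_W/\sqrt{\bar p})\le r+\varrho/\bar p.$$

This again gives (13).

Combining (10)–(13), and using $1/p-1=\bar p/p$,

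$$\bar R\le\Lambda(p\alpha_1P,v)+\frac{\bar p}p(r+\varrho)+e_n\le\Lambda(p\alpha_1P,v)+\frac{\bar p}pL+\frac{e_n}p.$$

Move $\epsilon\bar R/p$ to the left side, and let $n\to\infty$ and $\epsilon\to0$. ∎

## Appendix C. Proof of Theorem 5

**Cancelling the undecoded interference.** Let $T$ contain each user independently with probability $\delta$, independently of $H$. For each state $h$, inequality (9) and Lemma 1 give

$$\mathbb E_TF(h_T/\sqrt\delta)\le\delta\sum_iR_i(h)+\mathcal I\big(S(h)\mid B(h)\big).$$

Subtract this from (8) for the set of all users, and average over $h$:

$$(1-\delta)\bar R\le\mathbb EF(H)-\mathbb EF(H_T/\sqrt\delta)+e_n.\tag{14}$$

**Embedding the subset in a new state.** Let $\lambda=\mu\wedge\delta\mu_x$ be the minimum of the two measures, and let $\pi=d\lambda/d(\delta\mu_x)\in[0,1]$. Form $T'\subseteq T$ by keeping each $i\in T$ independently with probability $\pi(\sqrt xH_i)$.

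For $i\in T'$, set $H_i'=\sqrt xH_i$. For $i\notin T'$, draw $H_i'$ independently from the normalization of $\mu-\lambda=(\mu-\delta\mu_x)^+$. The two cases contribute the measures $\lambda$ and $\mu-\lambda$, respectively. Hence the $H_i'$ are i.i.d. with law $\mu$, and $\mathbb EF(H')=\mathbb EF(H)$.

Apply Lemma 2 with $S=\sqrt x\,S(H_{T'})$, $S'=\sum_{i\notin T'}H_i'X_i$ and $v=\delta x$. Together with (F2), it gives

$$F(H')\le F(H_T/\sqrt\delta)+\Lambda\Big(\frac PK\sum_{i\notin T'}|H'_i|^2,\ \delta x\Big).$$

The first argument of $\Lambda$ has mean $Pm(\delta,x)$. Take expectations, use concavity, and substitute in (14):

$$(1-\delta-\epsilon)\bar R\le\Lambda\big(Pm(\delta,x),\delta x\big)+\frac{\log2}n.$$

Let $n\to\infty$ and $\epsilon\to0$. ∎

## Appendix D. Proofs of Theorems 1 and 4

Give the streams independent Gaussian codebooks, omitting streams of rate zero. Call a set of streams *decodable* in state $h$ if each nonempty subset has total rate less than $\log(1+y/\nu)$. Here $y$ is the received power of the subset, and $\nu$ is one plus the received power of all streams outside the set.

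For fixed $K$, the average rate of any measurable choice of decodable sets is achievable. Indeed, the MAC coding theorem makes the ensemble error probability vanish in each state. Dominated convergence and Markov's inequality then give codes whose error exceeds $\epsilon$ only on a set of states of vanishing probability, and in those states we decode nothing. An arbitrarily small power back-off ensures the power constraint.

**Proof of Theorem 1.** Let the base streams have rate $r/K$ and the second streams rate $r'/(\bar pK)$. As $K\to\infty$, the fraction of weak users tends to $p$. The streams to be decoded form three groups, with the following limiting totals.

| Group $j$ | Streams | Rate $x_j$ | Received power $y_j$ |
|---|---|---|---|
| 1 | base, weak users | $pr$ | $p\alpha_1(P-Q)$ |
| 2 | base, strong users | $\bar pr$ | $\bar p\alpha_2(P-Q)$ |
| 3 | second, strong users | $r'$ | $\bar p\alpha_2Q$ |

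The noise and the remaining streams have total power $\nu=1+p\alpha_1Q$. For $E\subseteq\{1,2,3\}$, put $\phi(E)=\log(1+\sum_{j\in E}y_j/\nu)$.

It suffices to have $\sum_{j\in E}x_j\le\phi(E)$ for every $E$. Concavity extends these inequalities to arbitrary fractions of the groups. After the rates are multiplied by any fixed factor below one, the streams are decodable whenever the weak fraction is close enough to $p$.

Choose $r=\min\{\phi(\{1\})/p,\ \phi(\{1,2\})\}$. The constraint for $\{2\}$ then holds, because $y_2\ge\bar p(y_1+y_2)$ implies $\phi(\{2\})\ge\bar p\,\phi(\{1,2\})$. Next, increase $r'$ from zero until a constraint containing group 3 is tight.

Since $\phi$ is submodular, a union of tight sets is tight (see [16]). One of $\{1\}$ and $\{1,2\}$ is tight by the choice of $r$. Hence either $\{1,2,3\}$ is tight, or both $\{1\}$ and $\{1,3\}$ are. The total rate is accordingly

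$$\phi(\{1,2,3\})\qquad\text{or}\qquad\phi(\{1,3\})+\frac{\bar p}p\,\phi(\{1\}).$$

These are the two terms in (2). ∎

**Proof of Theorem 4.** Fix $0<R<\Gamma(P)$, choose $\theta\in(0,1)$ with $R<\theta^2\Gamma(P)$, and give each user rate $R/K$.

Let $M(u)=m(1-u)$. Let $M_K(k/K)$ be $1/K$ times the sum of the $k$ smallest values of $|H_i|^2$, interpolated linearly. All users are decodable if $Ru<\log(1+PM_K(u))$ for $0<u\le1$.

Let $g_0>0$ be the essential infimum of $|H_1|^2$. For some $u_0>0$ we have $M_K(u)\ge g_0u\ge\theta M(u)$ on $[0,u_0]$. By the Glivenko–Cantelli theorem, $M_K\to M$ uniformly on $[0,\theta]$ almost surely. Thus $M_K\ge\theta M$ on $[0,\theta]$ with probability tending to one. On that event, for $0<u\le1$,

$$\log(1+PM_K(u))\ge\log(1+\theta PM(\theta u))\ge\theta\log(1+PM(\theta u))\ge\theta^2u\,\Gamma(P)>Ru.\qquad∎$$

## Appendix E. Proof of Theorem 3

**(a)** If $P\le1/\alpha_1$, take $Q=P$. Both terms of (2) then equal $\log(1+\bar\alpha P)-\log\nu$, and $\nu\le2$.

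Otherwise take $Q=1/\alpha_1$, so that $\nu=1+p$, and put $y=p\alpha_1P$. The first term of (2) is within $\log2$ of $\log(1+\bar\alpha P)$. The second is at least $\log(1+y+v)+(\bar p/p)L-1$. It therefore suffices to show that

$$\Lambda(y,v)\le\log(1+y+v)+\log4-1.$$

If $z:=(1+y)/v\ge4$, this follows from (1). If $z<4$, take $A=4v$ and use $z/4\le\log(1+z)$.

**(b)** By (1), $\Lambda(p\alpha_1P,v)=L$, so $C^+(P)$ equals the right side of (3). Theorem 1 with $Q=0$ gives the same value.

**(c)** Sufficiency follows from (b). If $\bar p\alpha_2>\alpha_1$, Theorem 1 with $Q=P$ gives the rate $\bar p\alpha_2P+O(P^2)$ as $P\to0$. The right side of (3) is at most $\alpha_1P$, so (3) fails for small $P$. ∎

## Appendix F. Proofs of Corollary 1 and Theorem 6

**Proof of Corollary 1.** Take $\delta=\kappa^j$ and $x=\gamma^j$. Then $\delta\mu_x$ is the restriction of $\mu$ to the states of index at least $j$, so

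$$m(\delta,x)=m(\delta)=(1-\kappa)\sum_{i<j}(\kappa\gamma)^i.$$

If $\kappa\gamma\le1$, then $\delta x\le1$. If $4\kappa\gamma\le(1-\kappa)P$, the last term of the sum gives $Pm(\delta)\ge4\delta x$. In both cases, (1) and (5) prove the upper bound.

The function $u\mapsto\log(1+Pm(1-u))$ vanishes at zero and is concave between consecutive points $1-\kappa^j$, $j\ge0$. A line through the origin that lies below it at these points lies below it everywhere. The infimum in (4) may therefore be restricted to $\delta=\kappa^j$, and Theorem 4 gives the matching lower bound. ∎

**Proof of Theorem 6.** Conditionally on $U_1\le\delta$, the coefficient $H_1$ has law $\mu_x$ with $x=\delta^{-\eta/d}$. Hence, for any law of $G_1$,

$$m(\delta,x)=\int_\delta^1u^{-\eta/d}\,du,\qquad\delta x=\delta^{-c}.\tag{15}$$

When $|G_1|=1$, this integral equals $m(\delta)$, and Theorem 4 gives the lower bound $\Gamma(P)$. It remains to match it.

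*(a)* Here $\delta^{-c}\le1$ for every $\delta$. By (1) and (5), $C_K(P)\le\Gamma(P)$.

*(b)* The ratio in (4) tends to $P$ as $\delta\to1$ and to infinity as $\delta\to0$. When $\Gamma(P)<P$, it therefore has an interior minimizer $\delta$. With $A=1+Pm(\delta)$, stationarity reads

$$A\,\Gamma(P)=P\delta^{-c-1}.\tag{16}$$

If $\Gamma(P)\le P/4$, then $A\ge4\delta^{-c}$. Applying (1) and (5) at this $\delta$ gives $C_K(P)\le\Gamma(P)$. The hypothesis holds for large $P$, since $\Gamma(P)\le2\log(1+Pm(1/2))$.

*(c)* Here $c=1$ and $m(\delta)=1/\delta-1$. For $P\ge5.9$ we have $\Gamma(P)\le2\log(1+P)<P$, so (16) applies. It gives

$$\delta=\frac{A-1}{A\log A},\qquad\frac1P=\frac{A\log A-A+1}{(A-1)^2}=\int_0^1\frac{1-t}{1+t(A-1)}\,dt.$$

Thus $P$ increases with $A$. The required inequality $A\ge4/\delta$ is equivalent to $A-1\ge4\log A$, which holds for $A\ge10.35$. At $A=10.35$ we have $P\approx5.892<5.9$. ∎

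## Appendix G. Proof of Theorem 7

**Outer bound.** By (5), (15) and the first branch of $\Lambda$,

$$C_K(P)\le\frac{P\int_\delta^1u^{-\eta/d}\,du+c\log(1/\delta)}{1-\delta}.$$

Letting $\delta\to1$ proves (6).

For Remark 2, take $U_1$ uniform on $(u_0,1)$. The measures $\mu$ and $\delta\mu_x$ then correspond to the intervals $(u_0,1)$ and $(\delta u_0,\delta)$, each with density $1/(1-u_0)$. Hence $m(\delta,x)$ is at most the integral in (15) divided by $1-u_0$, and the same limit applies.

**Achievability.** Put $\beta=d/\eta<1$ and $\zeta=\mathbb E|G_1|^{2\beta}\in(0,1]$. We have

$$\mathbb P(|H_1|^2>t)=\mathbb E\min\{1,|G_1|^{2\beta}t^{-\beta}\}.$$

It follows that $g(u)\le(\zeta/u)^{1/\beta}$, with the ratio of the two sides tending to one as $u\to0$.

We use the order-statistics representation of [17]. Let $\tau_j$ be the partial sums of i.i.d. unit exponentials. The gains in decreasing order can be realized as $g_{(j)}=g(\tau_j/\tau_{K+1})$ for $j\le K$. Set $g_{(j)}=0$ for $j>K$.

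Almost surely $\tau_j/j\to1$. By dominated convergence, the sequence $\big((\zeta K)^{-1/\beta}g_{(j)}\big)_j$ converges almost surely in $\ell^1$ to $(\tau_j^{-1/\beta})_j$.

Decode the users successively from the strongest, with one full-power Gaussian stream each. Since $(P_K/K)K^{1/\beta}=K^cP_K\to\infty$, the noise is negligible in the limit. The signal-to-interference-plus-noise ratio at step $j$ therefore tends to $1/s_j$, where

$$s_j=\sum_{l>j}(\tau_j/\tau_l)^{1/\beta}.$$

Almost surely $s_j/j\to\int_1^\infty t^{-1/\beta}dt=1/c$, and so $\max_{j\le k}s_j/k\to1/c$.

Fix $\theta\in(0,1)$ and an integer $k$, and give every user rate $\log(1+\theta c/k)$. Decoding the $k$ strongest users whenever this succeeds gives

$$\liminf_{K\to\infty}C_K(P_K)\ge k\log\Big(1+\frac{\theta c}k\Big)\,\mathbb P\Big(\max_{j\le k}s_j<\frac k{\theta c}\Big).$$

Let $k\to\infty$ and then $\theta\to1$. The right side tends to $c$. ∎

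## References

[1] S. Kazemi and A. Tajer, "Multiaccess communication via a broadcast approach adapted to the multiuser channel," arXiv:1712.08720, 2017.

[2] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, 1972.

[3] S. Shamai, "A broadcast strategy for the Gaussian slowly fading channel," *Proc. IEEE ISIT*, 1997.

[4] S. Verdú and S. Shamai, "Variable-rate channel capacity," *IEEE Trans. Inf. Theory*, 2010.

[5] S. Shamai, "A broadcast approach for the multiple-access slow fading channel," *Proc. IEEE ISIT*, 2000.

[6] P. Minero and D. N. C. Tse, "A broadcast approach to multiple access with random states," *Proc. IEEE ISIT*, 2007.

[7] A. Tajer, A. Steiner and S. Shamai, "The broadcast approach in communication networks," arXiv:2101.07173, 2021.

[8] P. Minero, M. Franceschetti and D. N. C. Tse, "Random access: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, 2012.

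[9] I. Bettesh and S. Shamai, "Outages, expected rates and delays in multiple-users fading channels," *Proc. IEEE PIMRC*, 2000.

[10] S. S. Kowshik and Y. Polyanskiy, "Fundamental limits of many-user MAC with finite payloads and fading," arXiv:1901.06732, 2019.

[11] X. Zhang and M. Haenggi, "The performance of successive interference cancellation in random wireless networks," arXiv:1402.1557, 2014.

[12] S. Artstein, K. Ball, F. Barthe and A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," *J. Amer. Math. Soc.*, 2004.

[13] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, 2007.

[14] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, 1997.

[15] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

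[16] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, 1998.

[17] R. LePage, M. Woodroofe and J. Zinn, "Convergence to a stable distribution via order statistics," *Ann. Probab.*, 1981.
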